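\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A Converse to the Wa\.zewski Obstruction to Global Stabilization\\ for a Class of Pendulum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polekhin used the Wa\.zewski method to show that the Furuta pendulum and related systems cannot be globally stabilized, even when their angles are treated as real numbers. We prove a converse for a class of systems with two degrees of freedom and one actuated cyclic coordinate. The class is defined by sign conditions and contains the Furuta, wheeled and cart pendulums. With real angles and unbounded control, the upright position is globally stabilizable if and only if the centrifugal force strictly opposes gravity wherever the inertial coupling vanishes. The feedback can then be chosen smooth and periodic in time. In particular, the Furuta pendulum becomes globally stabilizable in this sense when its plane of swing is tilted outward by an arbitrarily small angle $\alpha$. Every stabilizing feedback must then, on some motion starting at rest, spin the base at a speed of order at least $\alpha^{-1/2}$.
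\end{abstract}

\section{Introduction}

An inverted pendulum is easy to stabilize locally. Whether one continuous feedback can bring it upright from every initial state is a topological question, and the best known answers are negative. Bhat and Bernstein \cite{BB} excluded global asymptotic stability on a vector bundle over a closed manifold; a time-varying version is given in \cite{BPM}. These results do not apply if the controller counts full turns, so that the angles are real numbers.

Polekhin \cite{P18,P19} found an obstruction that persists in this case. It rests on the Wa\.zewski method \cite{W}. When the rod of a cart pendulum or a Furuta pendulum is horizontal, the control has no effect on its angular acceleration, and gravity pulls it down. A solution therefore cannot touch the horizontal from above, and this is incompatible with a uniformly stable, globally attractive equilibrium. Theorem 2.13 of \cite{P19} covers time-dependent feedback as well.

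We ask whether anything else obstructs global stabilization of such systems. For a class defined below, with real angles and unbounded control, we show that nothing does. This has the following consequences for the examples of \cite{P19}.
\begin{itemize}
\item The Furuta pendulum lies on the boundary of the set of non-stabilizable systems. A small inward tilt of its plane of swing preserves the obstruction. Any small outward tilt allows global stabilization by smooth time-periodic feedback.
\item The wheeled pendulum, together with its wheel, is globally stabilizable exactly when its rod is shorter than an explicit length. For a short rod we also find the exact torque threshold for the equation of the rod considered in \cite{P19}.
\end{itemize}

Earlier positive results include criteria for local stabilization by energy shaping \cite{Ch,GSZ}, swing-up by energy control \cite{AF}, and almost global \cite{An} or hybrid \cite{ZS} stabilization. Closest to our result are the designs in \cite{MP,OS}. They work where the inertial coupling does not vanish: above the horizontal for the cart pendulum, and globally for the inertia wheel pendulum. We know of no earlier continuous globally stabilizing feedback for a system of our class whose coupling has zeros.

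The proof borrows several tools. Treating a velocity as the control, and convexifying the resulting quadratic system by vibrations, follows Bressan and Rampazzo \cite{BR}. The use of periodic feedback for global stabilization is in the spirit of \cite{Co}. We also use damping feedback \cite{JQ}, forwarding and backstepping \cite{MP,SJK}. The new part is the construction of moving invariant regions that carry all states through the zeros of the coupling and then to the equilibrium.

Section 2 contains the criterion and its proof. Section 3 treats the mechanical examples and shows that the main sign hypothesis cannot be omitted.

\section{Results}

\subsection{The main theorem}

Consider the system
\begin{equation}\label{sys}
\frac{d}{dt}\frac{\partial\mathcal L}{\partial\dot\vp}=\frac{\partial\mathcal L}{\partial\vp},\qquad
\frac{d}{dt}\frac{\partial\mathcal L}{\partial\dot\psi}=u,\qquad
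\mathcal L=\tfrac12\bigl(A\dot\vp^2+2B\dot\vp\dot\psi+C\dot\psi^2\bigr)-U,
\end{equation}
with phase space $\mathbb R^4$ and control $u\in\mathbb R$. Here $A,B,C,U$ are smooth ($C^\infty$) $2\pi$-periodic functions of $\vp$, with $A>0$ and $D=C-B^2/A>0$. We call $B$ the inertial coupling. We assume the following.
\begin{itemize}
\item[(H1)] $U$ has exactly two critical points in $[0,2\pi)$: a nondegenerate maximum at $0$ and a minimum at $\vp_*$.
\item[(H2)] There are $d_0\in(\vp_*-2\pi,0)$ and $a_0\in(0,\vp_*)$ such that $B\ne0$ on $[d_0,a_0]$ and $D'(d_0)<0<D'(a_0)$.
\item[(H3)] $B$ has zeros in both of the intervals $(0,\vp_*)$ and $(\vp_*,2\pi)$, or in neither.
\end{itemize}
Hypothesis (H2) holds if $B(0)\ne0$ and $D$ has a strict local minimum at $0$. Hypothesis (H3) holds if $B$ and $U$ are even.

\begin{definition}
A continuous feedback $u(\vp,\dot\vp,\psi,\dot\psi,t)$ is \emph{stabilizing} if the closed-loop solutions exist for all future times, are unique in forward time and depend continuously on the initial data, and the origin is a uniformly Lyapunov stable equilibrium that attracts every solution starting at $t=0$.
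\end{definition}

This is the property ruled out by \cite[Theorem 2.13]{P19}. The feedback need not be periodic in the angles.

\begin{theorem}\label{main}
Under \textup{(H1)--(H3)} the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $C'(z)U'(z)>0$ at every zero $z$ of $B$.
\item[\textup{(b)}] There is a stabilizing feedback.
\item[\textup{(c)}] There is a smooth time-periodic feedback that makes the origin of $\mathbb R^4$ globally asymptotically stable.
\end{itemize}
\end{theorem}

Condition (a) says that the centrifugal force $\frac12C'\dot\psi^2$ and the gravitational force $-U'$ have opposite signs at the zeros of $B$. Stability in a periodic system is uniform, so (c) implies (b).

We first normalize the equations. Replace $\vp$ by a suitable constant multiple of $\int_0^\vp\sqrt A$, multiply $\mathcal L$ and $u$ by a positive constant, and reverse $\psi$ if necessary. This gives $A=1$ and $B(0)>0$, and preserves the period, the hypotheses and (a). Put
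\[
w=\dot\psi,\qquad p=\dot\vp+Bw,\qquad G=-U',\qquad E=\tfrac12D'.
\]
Then \eqref{sys} becomes
\begin{equation}\label{acc}
\ddot\vp+B\dot w=G+\tfrac12C'w^2,\qquad
D\dot w=u-B'\dot\vp^2-C'\dot\vp w-B\bigl(G+\tfrac12C'w^2\bigr).
\end{equation}
Thus $\dot w$ can be prescribed freely, and $x=(\vp,p)$ satisfies
\begin{equation}\label{plane}
\dot\vp=p-Bw,\qquad \dot p=G+B'pw+Ew^2.
\end{equation}
We have $G>0$ on $(0,\vp_*)$, $G<0$ on $(\vp_*,2\pi)$ and $G'(0)>0$. Condition (a) means that $GE<0$ at the zeros of $B$.

Changing the signs of all the variables gives the \emph{mirror system}, with coefficients $B(-\vp)$, $C(-\vp)$, $U(-\vp)$. This operation preserves (H1)--(H3) and (a), and interchanges the roles of $\{E<0\}$ and $\{E>0\}$. Every construction below therefore has a mirror image.

\subsection{Necessity and a lower bound}

The next lemma is the connectedness argument of \cite{P19} in a form suited to our purposes. It does not use (H1)--(H3).

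\begin{lemma}\label{touch}
Let $u$ be stabilizing and let $z>0$. There is a solution, starting at rest with $\vp(0)\in[0,z]$, such that $\vp(t)\le z$ for all $t\ge0$, and $\vp(t_1)=z$, $\dot\vp(t_1)=0$ for some $t_1\ge0$.
\end{lemma}

\begin{proof}
Consider the segment of rest states with $\psi=0$ and $0\le\vp\le z+1$. The states whose solutions satisfy $\vp>z$ at some time form a nonempty open subset. The states whose solutions satisfy $\vp<z$ at all times form a subset containing the origin. It is open too. Indeed, by uniform stability the origin has a neighborhood from which no solution reaches $\vp=z$, whatever the initial time, and every solution enters this neighborhood. Since the segment is connected, some state lies in neither subset. Its solution has the required properties.
\end{proof}

\begin{proof}[Proof that \textup{(b)} implies \textup{(a)}]
Suppose that (a) fails at $z$. Passing to the mirror system if necessary, we have $G(z)\ge0$ and $C'(z)\ge0$. By periodicity we may take $z>0$. Take the solution of Lemma \ref{touch} and put $\xi=z-\vp\ge0$. On any interval $[t_1,t_2]$ the functions $w$ and $\dot w$ are bounded. Since $B(z)=0$, equation \eqref{acc} gives $\ddot\xi\le K\xi$ there, for some $K>0$. Hence
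\[
0\le\xi(t)\le K\int_{t_1}^t(t-\tau)\xi(\tau)\,d\tau .
\]
By Gronwall's inequality $\vp(t)=z$ for all $t\ge t_1$. This contradicts attractivity.
\end{proof}

The lemma gives information even when stabilization is possible.

\begin{corollary}\label{spin}
Assume \textup{(H1)--(H3)}. Let $u$ be stabilizing and let $z\in(0,\vp_*)$ be a zero of $B$. Then some solution that starts at rest with $\vp(0)\in[0,z]$ attains $\dot\psi^2\ge 2U'(z)/C'(z)$.
\end{corollary}

\begin{proof}
At time $t_1$ we have $0\ge\ddot\vp=G(z)+\frac12C'(z)w^2$, and $C'(z)<0$ by (a).
\end{proof}

\subsection{Relaxed feedback and traps}

In the rest of Section 2 we assume (a) and prove (c). Until the last step we work with \eqref{plane} and regard $w$ as the control. Put
\[
F(x,w,\mu)=(p-Bw,\ G+B'pw+E\mu).
\]
The vectors $F(x,w,\mu)$ with $\mu\ge w^2$ are the \emph{admissible velocities} at $x$. The excess $\mu-w^2$ will eventually be produced by vibrations. The constraint $\mu\ge w^2$ is convex and $F$ is affine in $(w,\mu)$, so controls can be combined by partitions of unity.

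Two facts will be used repeatedly. Where $B\ne0$, the value of $\dot\vp$ is arbitrary. Where $E<0$ (respectively $E>0$), increasing $\mu$ makes $\dot p$ as negative (respectively positive) as we wish, without changing $\dot\vp$. We write $\langle p\rangle=\sqrt{1+p^2}$.

We begin with a background feedback $w=k_0(x)$. Let $H=p^2/2+U$ and $\ell=B'p^2+BG$, so that $\dot H=\ell w+Epw^2$ along \eqref{plane}. Fix $\ve_0>0$ with $\ve_0|E|\le1$. Let $k_0$ be smooth, with
\[
k_0=\frac{\vp+2p}{B(0)}\ \text{ near the origin},\qquad
k_0=-\frac{\ve_0\ell}{1+p^2}\ \text{ for }|x|\ge1 .
\]
The linearized closed loop is $\dot\vp=-\vp-p$, $\dot p=G'(0)\vp$, so the origin is exponentially stable. Let $\mathcal B$ be its basin of attraction. For $|x|\ge1$ we have $\dot H\le-\ve_0\ell^2/(2+2p^2)$.

The function $B^2(h-U)$ is constant for at most one number $h$. Fix $H_0>\max U+1$, larger than this number if it exists.

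\begin{lemma}\label{damp}
For $h\ge H_0$, the flow of $k_0$ leaves $\{H\le h\}$ forward invariant and carries it into $\{H\le H_0\}$ in finite time.
\end{lemma}

\begin{proof}
On $\{H\ge H_0\}$ we have $\dot H\le0$, and we may take $\vp$ modulo $2\pi$. If a solution stayed in this set forever, LaSalle's principle would give an orbit in it with $\ell\equiv0$. On that orbit $w=0$ and $\frac d{dt}(Bp)=\ell=0$. It is a full rotation at some energy $h'\ge H_0$ with $B^2(h'-U)$ constant, which is impossible. So every solution enters $\{H<H_0\}$. The time is uniform by compactness.
\end{proof}

A function is \emph{periodic at infinity} if it is $2\pi$-periodic in $\vp$ on each of two half-planes $\vp\ge\vp_0$ and $\vp\le-\vp_0$. A feedback $(w,\mu)(x,t)$ with $\mu\ge w^2$, defined on a finite time interval, is \emph{tame} if it is smooth apart from finitely many switching times, is periodic at infinity, and equals $(k_0,k_0^2)$ near the origin and for large $|p|$. These requirements are understood uniformly in time and in any other parameter.

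\begin{definition}
Let $h_1,\dots,h_n$ be smooth functions on $\mathbb R^2$ that are negative at the origin. The set $\Omega=\{\max_i h_i\le0\}$ is a \emph{trap} if, at each point where $\max_i h_i=0$, there is one admissible velocity along which all the vanishing $h_i$ have negative derivatives.
\end{definition}

\begin{lemma}\label{move}
Let $\Omega_s$, $0\le s\le1$, be traps whose defining functions are smooth in $(x,s)$. Suppose either that $\bigcup\Omega_s$ is bounded, or that $p$ is bounded on $\bigcup\Omega_s$ and the defining functions are periodic at infinity. Then a tame feedback carries $\Omega_0$ into $\Omega_1$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{(x,s):\max_i h_i=0\}$. Each point of $\Sigma$ has a small neighborhood in which the $h_i$ that are negative at the point remain negative, while one constant control strictly decreases the others. Finitely many such neighborhoods cover $\Sigma$; in the second case this holds up to translations in the two outer half-planes. Use $(k_0,k_0^2)$ off $\Sigma$, and combine these controls by a partition of unity that is periodic at infinity. We get a control $(w,\mu)(x,s)$ and a constant $c>0$ such that
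\[
\partial_xh_i\cdot F\le-c\quad\text{on }\Sigma\cap\{h_i=0\}.
\]
Put $s=t/T$, where $cT>\sup_\Sigma|\partial_sh_i|$ for all $i$. Then $\max_i h_i$ cannot become positive along a solution that starts in $\Omega_0$.
\end{proof}

Note that the traps need not be nested.

\subsection{Contraction of a strip around the upright position}

\begin{lemma}\label{centre}
There are $d\in[d_0,0)$ and $a\in(0,a_0]$ with $E(d)<0<E(a)$ such that every compact subset of the strip $d\le\vp\le a$ is carried into a compact subset of $\mathcal B$ by some tame feedback.
\end{lemma}

\begin{proof}
We squeeze the set onto a steep line, bend the line down to small momenta, and then shorten it.

On $[d_0,a_0]$ we have $B>0$, and we prescribe $y=\dot\vp$ by taking $w=(p-y)/B$. Put $P=Bp$ and $R=\arsinh P$. For $\mu=w^2$,
\begin{equation}\label{P}
\dot P=BG+B'p^2+E(p-y)^2/B,\qquad \dot R=\dot P/\langle P\rangle .
\end{equation}
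Hence there are $K,c>0$ such that, for $\vp\in[d_0,0]$ and any $\ve>0$:
\begin{itemize}
\item[(i)] if $|y|=\langle P\rangle$, then $|\dot R|\le K|y|$;
\item[(ii)] if $y=0$, then $\dot P\le-c|\vp|+KP^2$;
\item[(iii)] if $|R|\le1$, $y>0$ and $E(\vp)\ge-\ve$, then $\dot R\ge-K-K\ve(1+y)^2$.
\end{itemize}
We take constants that also serve for the mirror system.

Let $N=K+1$. Given $\kappa\in(0,N)$ and $0<\eta<\min(|d_0|,a_0)$, call a point over $[d_0,a_0]$ \emph{low} if
\[
|\vp|\ge\eta,\qquad |R|\le3N\eta+\kappa|\vp| .
\]
At low points $R^2\le(18N^2\eta+4\pi\kappa^2)|\vp|$. Fix $\kappa$ and $\eta$ so small that $|R|\le1$ and $KP^2<c|\vp|$ at all low points, and that the segment $\{|\vp|\le\eta,\ R=-N\vp\}$ lies in $\mathcal B$. Then put
\[
Y=(2K+1)/\kappa,\qquad \ve=(1+Y)^{-2}.
\]

If $E(-\eta)<0$, let $d=-\eta$. Otherwise let $d$ be the largest point of $[d_0,-\eta)$ at which $E=\max(-\ve,E(d_0))$. In both cases $E(d)<0$, and $E\ge-\ve$ on $[d,-\eta)$. Define $a$ by the mirror construction.

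Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$. For $0\le s\le2\pi$ define $\gamma_s$ by
\[
\gamma_s(0)=0,\qquad \gamma_s'(\vp)=-N+(N-\kappa)\,\chi(|\vp|-\eta)\,\chi(s-|\vp|).
\]
Then $-N\le\gamma_s'\le-\kappa$. Consider the graph $R=\gamma_s(\vp)$ over $[d,a]$. Its points with $\eta\le|\vp|\le s$ are low, and at all its other points $\gamma_s'=-N$. A velocity crosses the graph upward or downward according to the sign of $\dot R-\gamma_s'y$.

We claim that at each point of the graph with $\vp\le0$, one admissible velocity crosses it upward with $y>0$ and another crosses it downward. If $\gamma_s'=-N$, take $y=\pm\langle P\rangle$ and use (i). Otherwise the point is low and $\vp\in[d,-\eta)$. Then $y=0$ gives a downward crossing by (ii). By (iii), $y=Y$ gives $\dot R-\gamma_s'Y\ge-2K+\kappa Y>0$.

Now consider the sets
\[
\Omega(s,\rho,d',a')=\{d'\le\vp\le a',\ |R-\gamma_s(\vp)|\le\rho\},\qquad d'\in[d,-\eta],\quad a'\in[\eta,a],
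\]
where either $(d',a')=(d,a)$ or $s=2\pi$. We check the trap conditions for $\vp\le0$; the rest is the mirror image.

The vertical side causes no difficulty, since $y$ is arbitrary. In the limit $\rho=0$, the claim gives the conditions on the upper and lower sides and at the lower left corner. At the upper left corner we need a downward crossing with $y>0$. If $d'=d$, take $\mu$ large. If $s=2\pi$, the point of the graph over $d'$ is low, and a small $y>0$ works by (ii).

All these inequalities are strict. By compactness, the sets are traps for all sufficiently small $\rho>0$, uniformly in the other parameters. Moreover, $\Omega(0,\rho,d,a)$ is a trap for every $\rho>0$, because its verification uses only (i) and the signs of $E(d)$ and $E(a)$.

The given compact set lies in $\Omega(0,\rho,d,a)$ for large $\rho$. Apply Lemma \ref{move} three times: decrease $\rho$ to a small value, increase $s$ to $2\pi$, and move $(d',a')$ to $(-\eta,\eta)$. The final trap is $\{|\vp|\le\eta,\ |R+N\vp|\le\rho\}$. It lies in $\mathcal B$ if $\rho$ is small enough.
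\end{proof}

\subsection{Passage through the zeros of the coupling}

Let $Z$ be the zero set of $B$. Over $Z$ we have $\dot\vp=p$ for every control. So, before pushing the states toward the strip, we arrange that all those lying over $Z$ have momentum of the correct sign. This is where (a) is used.

\begin{lemma}\label{outer}
There are a set $\Omega'\subset\mathbb R^2$, a compact subset $\mathcal K$ of the strip $d\le\vp\le a$ and a number $c'>0$ with the following properties.
\begin{enumerate}
\item A tame feedback carries $\{H\le H_0\}$ into $\Omega'$.
\item Under a certain time-independent tame feedback, every solution starting in $\Omega'$ satisfies, at each time $t\ge0$, either $x(t)\in\mathcal K$ or $|\vp(t)|\le|\vp(0)|-c't$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\arsinh p$. Call a smooth graph $r=g(\vp)$ a \emph{ceiling} if at each of its points some admissible velocity satisfies $\dot r-g'\dot\vp<0$. A \emph{floor} is defined by the opposite inequality. We add the word \emph{leftward} or \emph{rightward} if these velocities can be chosen with $\dot\vp<0$ or $\dot\vp>0$, respectively. Over $\{E<0\}$ every graph is a ceiling, and over $\{E>0\}$ every graph is a floor. For $w=\mu=0$ we have
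\begin{equation}\label{free}
\dot\vp=p,\qquad \dot r-g'\dot\vp=G/\langle p\rangle-g'p .
\end{equation}

\emph{Step 1: division of the $\vp$-axis.} By (a), $B$ does not vanish at the critical points of $U$, and $E<0$ on $Z\cap(0,\vp_*)$. Let $\mathcal I\subset\{E<0\}$ consist of a small open interval around $d$, finitely many small open intervals covering $Z\cap(0,\vp_*)$, and their translates by $2\pi\mathbb Z$. Call the components of $\mathbb R\setminus\mathcal I$ \emph{gaps}.

If $Z\ne\varnothing$, choose $b\in(\vp_*,d+2\pi)\setminus\overline{\mathcal I}$ with $B\ne0$ on $[\vp_*,b]$, and put $\mathcal J=[b,d+2\pi]+2\pi\mathbb Z$. If $Z=\varnothing$, put $\mathcal J=\varnothing$ and omit everything below that involves $b$. In both cases $G<0$ on $\mathcal J$ and $Z\subset\mathcal I\cup\operatorname{int}\mathcal J$. The gap containing $[0,a]$ does not meet $\mathcal J$: if $Z\neq\varnothing$, then by (H3) a zero of $B$ lies between $a$ and $b$.

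Outside $\mathcal I\cup\operatorname{int}\mathcal J$, the function $|B|$ is bounded away from zero. Hence there is a constant $N$ (unrelated to the previous proof) such that every state over this set has admissible velocities with
\begin{equation}\label{steep}
\dot\vp=\pm\langle p\rangle,\qquad |\dot r|<N\langle p\rangle .
\end{equation}

\emph{Step 2: two periodic ceilings.} Choose $\delta>0$ so small that
\begin{equation}\label{delta}
G<-N\sinh2\delta\,\cosh2\delta\quad\text{on }[b',d+2\pi],\qquad b'=b-\delta/(2N).
\end{equation}
Take smooth $2\pi$-periodic functions $g_1,g_2$ with the following properties.
\begin{itemize}
\item On the gap containing $b$ we have $g_1'=N$ for $\vp\le b'$, $0\le g_1'\le N$ on $[b',b]$, and $g_1=-\delta$ for $\vp\ge b$. On this gap $g_2=-2\delta-g_1$.
\item On the gaps that do not meet $\mathcal J$ we have $g_1'=N$ and $g_2'=-N$.
\item $g_1\le g_2$ everywhere, $g_2<0$ on $Z$, and $g_1>0$ on $[d,a]$.
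\end{itemize}
The third property is consistent with the first. It can be achieved because the additive constants on the other gaps are free, as are the functions themselves inside $\mathcal I$. On the part $\vp\ge b'$ of the gap containing $b$ we have $-2\delta<g_1\le g_2<0$. We call this part, with its translates, the \emph{flat zone}.

For every $s\ge0$ the graph of $g_1+s$ is a ceiling. Over $\mathcal I$ there is nothing to prove. In the flat zone use \eqref{free} and \eqref{delta}, noting that $p>-\sinh2\delta$ and $0\le g_1'\le N$. Elsewhere use \eqref{steep} with the plus sign.

The graph of $g_2$ is a leftward ceiling. Over $\mathcal I$ we can achieve $\dot\vp<0$, because either $B\ne0$ or $p<0$, and then increase $\mu$. In the flat zone use \eqref{free}, where $G<0$, $p<0$ and $g_2'\le0$. Elsewhere use \eqref{steep} with the minus sign.

\emph{Step 3: a periodic floor.} Take a smooth periodic $g_3$ with $g_3'=1$ outside a neighborhood of $a+2\pi\mathbb Z$ on which $E>0$, and subtract a large constant from it. Then $g_3<g_1$. By \eqref{free}, all the graphs $g_3-s$ with $s\ge0$ are leftward floors; in the exceptional neighborhood we use $w=0$ and large $\mu$.

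\emph{Step 4: joining the two sides.} The mirror construction gives periodic functions $\check g_1,\check g_2,\check g_3$. For $s\ge0$ the graphs $\check g_1-s$ are floors and the graphs $\check g_3+s$ are rightward ceilings. The graph of $\check g_2$ is a rightward floor. Also $\check g_2\le\check g_1<\check g_3$, with $\check g_2>0$ on $Z$ and $\check g_1<0$ on $[d,a]$.

Choose $\sigma>0$ so small that $B\ne0$ and $\check g_1<g_1$ on $[d-\sigma,a+\sigma]$, that $E<0$ on $[d-\sigma,d]$, and that $E>0$ on $[a,a+\sigma]$. For $i=1,2$ put
\[
r_i^+=\begin{cases}\check g_3,&\vp\le d-\sigma,\\ g_i,&\vp\ge d,\end{cases}
\qquad
r_i^-=\begin{cases}\check g_i,&\vp\le a,\\ g_3,&\vp\ge a+\sigma.\end{cases}
\]
On the two remaining intervals take smooth convex combinations, with weights independent of $i$. Then $r_2^-\le r_1^-<r_1^+\le r_2^+$ and $r_1^-(0)<0<r_1^+(0)$.

The bands $\{r_1^--s\le r\le r_1^++s\}$, $s\ge0$, are traps. For large $s$ they contain $\{H\le H_0\}$. Decreasing $s$ to zero and applying Lemma \ref{move} proves assertion 1 with
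\[
\Omega'=\{r_2^-\le r\le r_2^+\}.
\]

At every point of $\Omega'$ there is an admissible velocity that has $\dot\vp<0$ if $\vp\ge a$, has $\dot\vp>0$ if $\vp\le d$, and points strictly inward if the point lies on $\partial\Omega'$. On the boundary this follows from Steps 2 and 3, their mirror images and the choice of $\sigma$. In the interior only the points over $Z$ need attention. There $p$ has the correct sign, since $g_2<0<\check g_2$ on $Z$.

A partition of unity, as in Lemma \ref{move}, gives a time-independent tame feedback with all these properties. It leaves $\Omega'$ invariant. By periodicity at infinity, $|\dot\vp|\ge c'>0$ on $\Omega'\setminus\{d<\vp<a\}$. Assertion 2 follows with $\mathcal K=\Omega'\cap\{d\le\vp\le a\}$.
\end{proof}

\subsection{Completion of the proof}

\emph{A periodic relaxed feedback.} Let $\mathcal F_1$ and $\mathcal F_2$ be the two feedbacks of Lemma \ref{outer}. Let $\mathcal F_3$ carry $\mathcal K$ into a compact set $\mathcal K'\subset\mathcal B$, as in Lemma \ref{centre}. Denote the durations of $\mathcal F_1$ and $\mathcal F_3$ by $T_1$ and $T_3$.

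Choose $H_1>H_0$ and a small compact neighborhood $\mathcal N\subset\mathcal B$ of the origin, forward invariant for $k_0$, such that all three feedbacks equal $(k_0,k_0^2)$ near $\mathcal N$ and on $\{H\ge H_1-1\}$. The set $S=\{H\le H_1\}$ is forward invariant for these feedbacks and for $k_0$. On $S$ they all satisfy $|\dot\vp|\le\Lambda$ for some $\Lambda$.

By Lemma \ref{damp} there is $T_0$ such that the flow of $k_0$, in time $T_0$, carries $S$ into $\{H\le H_0\}$ and $\mathcal K'$ onto a compact set $\mathcal K''\subset\operatorname{int}\mathcal N$. Finally choose $T_2$ with
\[
c'T_2\ge\Lambda(2T_0+T_1+T_3)+2 .
\]
Apply $k_0,\mathcal F_1,\mathcal F_2,\mathcal F_3,k_0$ in turn, for the times $T_0,T_1,T_2,T_3,T_0$, and repeat. Let $T$ be the period and $\Pi$ the period map. For every $x\in S$,
\begin{equation}\label{alt}
\Pi(x)\in\mathcal K''\qquad\text{or}\qquad|\vp(\Pi(x))|\le|\vp(x)|-2 .
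\end{equation}

\emph{Removing the relaxation.} Mollify $(w,\mu)$ in time. This preserves $\mu\ge w^2$ and changes $\Pi$ arbitrarily little, uniformly on $S$. Let $\chi_0(x)$ be a smooth cutoff that is periodic at infinity, equals $1$ wherever $\mu>w^2$ at some time, and vanishes on $\mathcal N\cup\{H\ge H_1\}$. For $\nu>0$ and $\omega\in(2\pi/T)\mathbb N$ put
\[
k(x,t)=w+\chi_0\sqrt{2(\mu-w^2+\nu)}\,\sin\omega t .
\]
This function is smooth and $T$-periodic. It equals $k_0$ on $\mathcal N\cup\{H\ge H_1\}$, so $\mathcal N$ and $S$ remain invariant. We have
\[
F(x,k,k^2)=F(x,w,\mu)+(0,\nu\chi_0^2E)+v_1\sin\omega t+v_2\cos2\omega t,
\]
where $v_1(x,t)$ and $v_2(x,t)$ do not depend on $\omega$.

By periodicity at infinity, $F(x,w,\mu)$, $v_1$ and $v_2$ are bounded with their first derivatives on every band $|p|\le\mathrm{const}$. For fixed $\nu$, integration by parts shows that the oscillating terms have integrals $O(1/\omega)$ along solutions in $S$, over any part of one period. Take $\nu$ small and then $\omega$ large. By Gronwall's inequality the new period map is as close to $\Pi$ on $S$ as we wish.

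By \eqref{alt}, during each period a solution in $S$ now either reaches $\mathcal N$ or decreases $|\vp|$ by at least $1$. Hence it reaches $\mathcal N$ and tends to the origin. Every other solution enters $S$, by Lemma \ref{damp}. Thus $w=k(x,t)$ makes the origin of \eqref{plane} globally asymptotically stable.

\emph{Returning to four dimensions.} Write \eqref{plane} as $\dot x=f(x,w)$. We use Kurzweil's converse theorem \cite{Ku} in the following form. If the origin of a smooth $T$-periodic system is globally asymptotically stable, then there is a smooth $T$-periodic function $V(x,t)$ that is positive definite and radially unbounded, and whose derivative along the system is negative for $x\ne0$. Let $V$ be such a function for $\dot x=f(x,k)$, and denote its derivative along this system by $-\mathcal W(x,t)$.

Let $x(\tau)$ be the solution of the same system with $x(t)=x$, and put
\[
\Psi(x,t)=\int_t^\infty k(x(\tau),\tau)\,d\tau .
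\]
In $\mathcal N$ the system is autonomous and exponentially stable. Therefore $x(\tau)$ and all its derivatives with respect to the initial data decay exponentially, locally uniformly. So $\Psi$ is smooth and $T$-periodic, and $\Psi_t+\Psi_xf(x,k)=-k$. The linearized equations give
\begin{equation}\label{Psi}
\Psi=\frac{2\vp+p/G'(0)}{B(0)}+O(|x|^2).
\end{equation}

Introduce $e=w-k(x,t)$ and $\zeta=\psi+\Psi(x,t)$. Write $f(x,k+e)=f(x,k)+e\beta(x,e,t)$ with $\beta$ smooth. Then $\dot\zeta=e(1+\Psi_x\beta)$. By \eqref{acc} there is a smooth $T$-periodic feedback $u$ for which
\[
\dot e=-e-V_x\beta-\zeta(1+\Psi_x\beta).
\]
With this feedback,
\[
\frac d{dt}\Bigl(V+\tfrac12\zeta^2+\tfrac12e^2\Bigr)=-\mathcal W(x,t)-e^2 .
\]
The origin is therefore stable and all solutions are bounded. By LaSalle's principle on $\mathbb R^4\times(\mathbb R/T\mathbb Z)$, they approach an invariant subset of $\{x=0,\ e=0\}$. There $\beta=(-B(0),0)$, so \eqref{Psi} gives $1+\Psi_x\beta=-1$ and $\dot e=\zeta$. Invariance forces $\zeta=0$. Hence every solution tends to the origin, and Theorem \ref{main} is proved. \qed

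\section{Examples}

\subsection{The Furuta pendulum}

A base with moment of inertia $I>0$ turns through the angle $\psi$ about a vertical axis, under the torque $u$. A massless rod of length $l$, carrying a mass $m$, is hinged to the base at a distance $L$ from the axis. In the standard pendulum, considered in \cite{P19}, the plane of swing is perpendicular to the radius. We tilt this plane about its horizontal line by an angle $\alpha\in(-\pi/2,\pi/2)$, so that for $\alpha>0$ its upper half leans away from the axis.

The radial, tangential and vertical coordinates of the mass in the rotating frame are
\[
L+l\sin\alpha\cos\vp,\qquad l\sin\vp,\qquad l\cos\alpha\cos\vp .
\]
Therefore
\begin{gather*}
A=ml^2,\qquad B=ml(L\cos\vp+l\sin\alpha),\qquad U=mgl\cos\alpha\cos\vp,\\
C=I+m(L+l\sin\alpha\cos\vp)^2+ml^2\sin^2\vp,\qquad
D=I+m(L^2+l^2\cos^2\alpha)\sin^2\vp .
\end{gather*}

\begin{corollary}
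Let $l|\sin\alpha|<L$, and let the angles be real and the torque unbounded. If $\alpha\le0$, there is no stabilizing feedback. If $\alpha>0$, a smooth time-periodic feedback makes the upright state with $\psi=0$ globally asymptotically stable. In the latter case every stabilizing feedback has a solution that starts at rest and attains
\[
\dot\psi^2\ge\frac{gL\cot\alpha}{L^2+l^2\cos^2\alpha}.
\]
\end{corollary}

\begin{proof}
Hypotheses (H1)--(H3) are clear from the formulas. The zeros of $B$ satisfy $\cos z=-(l/L)\sin\alpha$ and $\sin z\ne0$. At these points $C'=D'$, so $C'U'$ has the sign of $-\cos z$, which is the sign of $\alpha$. Apply Theorem \ref{main} and Corollary \ref{spin}.
\end{proof}

\subsection{The wheeled pendulum}

If $C$ is constant, condition (a) says that $B$ has no zeros. For the pendulum on a cart $B$ is a multiple of $\cos\vp$, and we recover the impossibility result of \cite{P18}.

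For the wheeled pendulum we use the constants of \cite{P19}: $a_{11}=(2M+m)r^2$, $a_{12}=mrl$ and $a_{22}=ml^2$, where $M$ and $r$ are the mass and radius of the wheel. If $\theta$ is the angle of the wheel, then
\[
\mathcal L=\tfrac12\bigl(a_{11}\dot\theta^2+2a_{12}\cos\vp\,\dot\theta\dot\vp+a_{22}\dot\vp^2\bigr)-mgl\cos\vp .
\]
The motor acts on the relative angle $\psi=\theta-\vp$. Hence
\[
A=a_{11}+2a_{12}\cos\vp+a_{22},\qquad B=a_{11}+a_{12}\cos\vp,\qquad C=a_{11}.
\]
The derivative $D'=2a_{12}B(a_{22}+a_{12}\cos\vp)\sin\vp/A^2$ has the sign of $\vp$ near zero, so (H1)--(H3) hold.

\begin{corollary}
With real angles and unbounded torque, the wheeled pendulum has a stabilizing feedback on $\mathbb R^4$ if and only if $ml<(2M+m)r$.
\end{corollary}

In \cite{P19} only the equation for $\vp$ is considered. Its global stabilization is excluded when $|u|<mgl$ at the two horizontal rest states. For a short rod, that is, for $a_{12}<a_{11}$, we can find the exact uniform bound on the torque for this equation.

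Put $\Delta=a_{11}a_{22}-a_{12}^2\cos^2\vp$ and $q=\int_0^\vp\sqrt\Delta$. The equation becomes
\[
\ddot q=\frac{B}{\sqrt\Delta}\,(u_0-u),\qquad u_0=\frac{a_{11}mgl\sin\vp}{B},\qquad
u_*:=\max|u_0|=\frac{a_{11}mgl}{\sqrt{a_{11}^2-a_{12}^2}} .
\]
If $|u|\le u_*$, then $\ddot q\ge-K|q-z|$ for some $K$, where $q=z>0$ is a maximum point of $u_0$. The argument of Section 2.2 then excludes a stabilizing feedback on $\mathbb R^2$. Conversely, the feedback
\[
u=u_0+\ve\frac{\sqrt\Delta}{B}(\tanh q+\tanh\dot q)
\]
gives global asymptotic stability for every $\ve>0$, by LaSalle's principle applied to $\dot q^2/2+\ve\log\cosh q$. So this equation can be globally stabilized under the constraint $|u|\le\bar u$ exactly when $\bar u>u_*$.

\subsection{A system without hypothesis (H2)}

We show that (a) does not imply (b) if (H2) is weakened to $B(0)\ne0$. Let $A=1$, $B=U=\cos\vp$ and $C=D+B^2$. Choose a positive periodic $D$ such that $E=D'/2$ satisfies
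\[
E\ge1\ \text{ on }[-\pi/2,\pi/4],\qquad E(\pi/2)<0,\qquad \int_0^{\pi/4}\sqrt{E\sin\vp}\,d\vp>1 .
\]
Then (H1), (H3) and (a) hold.

Suppose that there is a stabilizing feedback. Take the solution of Lemma \ref{touch} with $z=2\pi+\pi/4$, and subtract $2\pi$ from $\vp$. The solution starts at rest, satisfies $\vp\le\pi/4$ with equality at $t_1$, and has $\vp\to-2\pi$. For $-\pi/2<\vp\le\pi/4$ put $\lambda=\exp\int_0^\vp2E/B^2$ and $Q=\lambda Bp$. By \eqref{P},
\[
\dot Q=\lambda\Bigl(B\sin\vp+\frac{E+BB'}{B}\,p^2+\frac EB\,\dot\vp^2\Bigr).
\]
Here $E+BB'$ is positive, and it is at least $1$ for $\vp\le0$. Thus $\dot Q<0$ is possible only if $\vp<0$ and $|p|<1$. In that case $|Q|<1$.

Consider the maximal time interval containing $t_1$ on which $\vp>-\pi/2$. It is bounded. At each of its ends either $\vp=-\pi/2$, or $t=0$ and $p=0$, so $Q$ tends to zero at both ends. Since $\dot Q\ge0$ whenever $|Q|\ge1$, it follows that $|Q|\le1$ throughout the interval.

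On the other hand, after $t_1$ the angle passes from $\pi/4$ to $0$. During this passage $\dot Q\ge2\sqrt{E\sin\vp}\,|\dot\vp|$, so $Q$ increases by more than $2$. This is a contradiction.

\section{Conclusion}

For systems satisfying (H1)--(H3), with real angles and unbounded control, the Wa\.zewski argument of \cite{P19} detects every failure of global stabilizability by time-dependent feedback. No other method can prove impossibility for more systems of this class. In particular, the impossibility result for the Furuta pendulum, in its time-dependent form, does not extend to any neighborhood of that system. What remains under a small outward tilt is a lower bound on the speed of the base, which tends to infinity as the tilt tends to zero.

Our feedback uses fast vibrations and large torques, and it is meant as an existence proof. We do not know whether (a) suffices for time-independent feedback, or whether (H3) can be removed.

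\end{document}
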